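\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B_r}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title{Exact Fault Recovery with Optimal $H_\infty$ Attenuation in Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear leader-follower team whose followers suffer loss of effectiveness, outage and stuck faults. Without disturbances, a faulty follower must reproduce its fault-free output exactly. With disturbances, the $\mathcal L_2$ gain to the resulting change of its state must be small, whatever the fault signals are. We assume that the follower remains stabilizable and knows which actuators are lost. For the other fault parameters, which may vary in time, only bounds are needed. Under state feedback we show that \textbf{a)} recovery is possible if and only if one subspace inclusion holds, \textbf{b)} the infimal gain over all causal laws, including nonlinear ones, is given by one semidefinite program, and \textbf{c)} every larger gain is achieved by an explicit law whose order is at most that of the agent. Even when the fault is known exactly, static linear laws can be worse by an arbitrarily large factor. For partial noisy measurements, known effectiveness factors and linear time-invariant controllers, we also give necessary and sufficient linear matrix inequalities for $H_\infty$ control subject to exact decoupling. Controllers of at most three times the order of the agent then suffice.
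\end{abstract}

\section{Introduction}
A vehicle that loses an actuator may be unable to reproduce its former state trajectory, and yet be able to reproduce the outputs on which its team depends. Doing so confines its state error to a subspace. This restricts the feedback, which must also attenuate environmental disturbances. We determine how much attenuation remains possible.

Gallehdari, Meskin and Khorasani \cite{GMK} posed this problem for multi-agent systems, following the use of disturbance decoupling for reconfiguration by Lunze and Steffen \cite{LS}. Their main result \cite[Theorem 3]{GMK} is a sufficient condition for a static law. It takes the form of a linear matrix inequality (LMI) with a block-diagonal Lyapunov matrix. It needs the exact fault parameters, and it needs the remaining actuators to cancel the stuck ones.

The solvability of decoupling with stability is classical, for state feedback \cite{Wonham,TSH} and for measurement feedback \cite{Schumacher,SW}. Optimization under a decoupling constraint is less developed. Input-output formulations are convex but infinite-dimensional, see for instance \cite{Voulgaris}. State-space formulations are studied in \cite{SLA,ML}. The recent method of Ma and Li \cite{ML} computes stationary points of a bilinear matrix inequality problem for static gains. Adaptive and sliding mode designs \cite{Chen,AE,CF} tolerate unknown faults or perturbations, but typically reject them exactly only when they are matched by the available actuators.

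The closest work in technique is Scherer's LMI solution of $H_\infty$ control for nested systems \cite{Scherer}. We take from it an elimination lemma and the idea of gaining convexity through extra controller states, and our inequalities resemble his. There, however, the plant and the linear controller have a prescribed triangular structure. Here the invariant subspace of the loop is itself unknown, and in our first theorem the competing laws are nonlinear.

The contributions are the following.
\begin{enumerate}
\item Theorem \ref{main} replaces the sufficient condition of \cite{GMK} by a necessary and sufficient one, and the upper bound by the optimal value over all causal laws. Stuck values may be unmatched and unknown, and effectiveness factors may be unknown and time-varying, within known bounds.
\item Theorem \ref{output} solves $H_\infty$ synthesis under an exact decoupling constraint for linear measurement feedback, with LMIs of fixed size and a bound on the controller order. No invertibility, minimum-phase or regularity assumption is made.
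\item Proposition \ref{sharp} shows that the gain over the static laws of \cite{GMK} is unbounded, and that our order bound is sharp for linear time-invariant laws when the fault is known.
\end{enumerate}
To our knowledge the $H_\infty$ characterizations in both theorems are new. Section \ref{background} states the problem, Section \ref{strategy} solves it, Section \ref{examples} gives examples, and Section \ref{conclusions} concludes.

\section{Background and Problem Definition}\label{background}
\subsection{The Leader-Follower Network}
We use the architecture of \cite{GMK}. Follower $i$ and its auxiliary system are
\[
\dot x_i=Ax_i+Bu_i+B_\omega\omega_i,\quad y_i=Cx_i,\qquad \dot x_i^a=Ax_i^a+Bu_i^a,
\]
with $x_i,x_i^a\in\R^n$. The auxiliary systems are simulated on board, and they exchange their states over the network in order to track the leader's state $x_0$. Follower faults do not reach them. Each follower can therefore be treated separately. We drop the index $i$, put $\xi=x-x^a$, and let $t=0$ be the time of reconfiguration.

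\subsection{The Actuator Faults}
Let $B_r$ consist of the columns of $B$ whose actuators still respond, scaled by any known effectiveness factors, and let $\cB=\im B_r$. Then
\begin{equation}\label{plant}
\dot\xi=A\xi+B_r\Gamma(t)u-Bv+d+B_\omega\omega,\qquad z=C\xi .
\end{equation}
The known signal $v$ is $u^a$ minus the vector of estimated stuck values. The unknown diagonal matrix $\Gamma(t)$ holds the remaining effectiveness factors. The unknown signal $d$ collects errors in the stuck values and biases of the responding actuators.

Fix a subspace $\cE$ with $\cB\subset\cE\subset\im B$, and constants $d_M>0$ and $0<\underline\Gamma\le1$. \emph{Data} are measurable signals $(v,\Gamma,d,\omega)$ such that
\[
v\text{ is bounded},\quad \underline\Gamma I\le\Gamma(t)\le I,\quad d(t)\in\cE,\quad |d(t)|\le d_M,\quad \omega\in\mathcal L_2 .
\]
The choice $\cE=\im B$ covers every combination of the three fault types without an estimate of any severity. We speak of \emph{exact diagnosis} when only data with $\Gamma\equiv I$ and $d\equiv0$ are considered, as in \cite[Theorem 3]{GMK}.

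\begin{assumption}\label{ass}
The pair $(A,B_r)$ is stabilizable, and the system matrices, $\cE$, $d_M$ and $\underline\Gamma$ are known.
\end{assumption}

\subsection{Notations and Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $\mathcal L_2$ norm and $X^\dagger$ for the pseudoinverse. A \emph{friend} of a subspace is a matrix $F$ such that $A+B_rF$ leaves it invariant. Let $\cV^*$ be the largest subspace of $\ker C$ that has a friend. Let $\cV$ be the largest one that has a friend $F_1$ making $A+B_rF_1$ Hurwitz on it. Both are computed by standard algorithms \cite{Wonham,TSH}. We also fix $F_0$ with $A+B_rF_0$ Hurwitz.

\begin{fact}[\cite{Wonham,TSH}]\label{geo}
We have $\cV^*\cap\cB\subset\cV$. The spaces $\cV^*$ and $\cV$ have a common friend $F$, and the map $\bar A$ induced by $A+B_rF$ on $\cV^*/\cV$ has no eigenvalue with negative real part. A trajectory of $\dot x\in Ax+\cB$ that stays in $\ker C$ on $[t,\infty)$ lies in $\cV^*$. If it is also square integrable, it lies in $\cV$.
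\end{fact}

\begin{fact}[{\cite[Theorem 6.42]{BL}}]\label{gateaux}
A Lipschitz map from a nonempty open subset of a separable Banach space into a Hilbert space has a bounded linear G\^ateaux derivative at some point.
\end{fact}

Put $\cV_0=\R^n$ and $\cV_1=\cV$. For $j=0,1$ let $P_j$ and $Q_j$ be the orthogonal projectors onto $\cV_j$ and $\cV_j\cap\cB$, and let
\[
\cN_j=\cB^\perp\cap(\cV_j+\cB).
\]
The map $P_j$ is injective on $\cN_j$, and $P_j\cN_j$ is orthogonal to $\cV_j\cap\cB$. Counting dimensions gives the orthogonal decomposition
\begin{equation}\label{split}
\cV_j=P_j\cN_j\oplus(\cV_j\cap\cB).
\end{equation}
A Schur complement now gives the following form of Finsler's lemma.

\begin{fact}\label{finsler}
If a symmetric matrix $R$ with $\im R\subset\cV_j$ is negative definite on $\cN_j$, then $R-\kappa Q_j$ is negative definite on $\cV_j$ for all large $\kappa$.
\end{fact}

Finally, let $\Omega=\{w:B_\omega w\in\cE\}$, with orthogonal projector $P_\Omega$, and put
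\[
W_0=B_\omega,\qquad W_1=B_\omega P_\Omega .
\]
The space $\Omega$ consists of the disturbance directions that a fault can imitate.

\subsection{Problem Definition}
A \emph{law} is any set of signal triples $(v,\xi,u)$ on $[0,\infty)$ with $u$ locally integrable. A \emph{solution} for given data is a member of the law that satisfies (\ref{plant}) with $\xi(0)=0$. The law is \emph{causal} if all data have a solution and, whenever two sets of data agree on $[0,\tau]$, each solution for the first agrees on $[0,\tau]$ with some solution for the second. This includes every well-posed causal feedback from $(\xi,v)$, whether nonlinear, time-varying, discontinuous or infinite-dimensional.

\begin{definition}\label{def}
A causal law \emph{recovers at level} $\gamma$ if the following holds for all data, every solution $\xi$, and every solution $\xi^\circ$ for the same $(v,\Gamma,d)$ with $\omega\equiv0$:
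\begin{enumerate}
\item[(R1)] $\xi^\circ$ is bounded and $C\xi^\circ\equiv0$;
\item[(R2)] $\|\xi-\xi^\circ\|_2\le\gamma\|\omega\|_2$.
\end{enumerate}
The infimum of these levels over all causal laws is denoted by $\gamma^*$.
\end{definition}

For a stabilizing linear law with exact diagnosis, (R1) says that $v$ is decoupled from $z$, and (R2) bounds the $H_\infty$ norm from $\omega$ to $\xi$. These are the two properties established in the proof of \cite[Theorem 3]{GMK}.

\section{Optimal $H_\infty$ Control Reconfiguration Strategy}\label{strategy}
\subsection{Reconfiguration by State Feedback}
Our law has a state $\eta\in\cV$ with $\eta(0)=0$. It splits $\xi$ into a part $\xi_1\in\cV$, which the output does not see, and a remainder $\xi_2$:
\begin{equation}\label{law}
\begin{aligned}
\xi_1&=\eta+\Pi\xi,\qquad \xi_2=\xi-\xi_1,\\
\dot\eta&=(A+B_rK_1)\xi_1+G\xi_2+(B_rL-B)v-\Pi(A\xi-Bv),\\
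u_n&=K_1\xi_1+K_2\xi_2+Lv,\\
u&\in u_n-\rho\operatorname{Sgn}(B_r\T X_2^{-1}\xi_2),\\
\rho&=\underline\Gamma^{-1}\big((1-\underline\Gamma)|u_n|+\|B_r^\dagger(I-\Pi)\|\,d_M\big).
\end{aligned}
\end{equation}
Here $\operatorname{Sgn}$ is the componentwise sign, with $\operatorname{Sgn}(0)=[-1,1]$. The switching term is the usual Lyapunov min-max term \cite{Gutman}. The gains are constructed in the proof.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold.

(a) Some causal law recovers at a finite level if and only if
\begin{equation}\label{incl}
\im B\subset\cV+\cB .
\end{equation}

(b) Suppose (\ref{incl}) holds and $\gamma>0$. Then $\gamma>\gamma^*$ if and only if there are symmetric matrices $X_0,X_1$ with
\begin{gather}
0\le X_1<X_0,\qquad \im X_1=\cV,\label{coupling}\\
b\T\big(AX_j+X_jA\T+X_j^2+\gamma^{-2}W_jW_j\T\big)b<0\quad\text{for }0\ne b\in\cN_j,\ j=0,1.\label{lmi}
\end{gather}

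(c) In that case a law (\ref{law}), of order $\dim\cV$, recovers at level $\gamma$. From arbitrary initial states, and for all data, it keeps $\xi$ bounded and drives $z$ to zero, exponentially if $\omega\equiv0$.
\end{theorem}

By a Schur complement, (\ref{lmi}) is an LMI in $(X_j,\gamma^{-2})$. Thus $\gamma^*$ is found from one semidefinite program. For linear laws with exact diagnosis, (\ref{incl}) is the classical condition for decoupling a measured signal with stability.

\begin{proof}
\textbf{Part A: the subspace condition.} Suppose (R1) holds, and take $\Gamma=I$, $d=0$, $\omega=0$. Setting $v$ to zero after time $t$ and using causality and Fact \ref{geo}, we get $\xi^\circ(t)\in\cV^*$ for every $t$. Hence, almost everywhere,
\[
B_r(u-F\xi^\circ)-Bv=\dot\xi^\circ-(A+B_rF)\xi^\circ\in\cV^*.
\]
Constant signals $v$ show that $B=B'+B_rL'$ with $\im B'\subset\cV^*$. Then $B_r(u-F\xi^\circ-L'v)\in\cV^*\cap\cB\subset\cV$. In $\cV^*/\cV$ we therefore have $\dot{\bar\xi}=\bar A\bar\xi-\bar B'v$. Since $\bar\xi$ is bounded for every bounded $v$, the impulse response $e^{\bar At}\bar B'$ is integrable. By Fact \ref{geo} this forces $\bar B'=0$, which is (\ref{incl}).

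Next put
\[
\bar X_j=\epsilon_j\int_0^\infty e^{(A+B_rF_j)t}P_je^{(A+B_rF_j)\T t}\,dt .
\]
For $b\in\cN_j$ we have $b\T(A\bar X_j+\bar X_jA\T+\bar X_j^2)b=-\epsilon_j|P_jb|^2+|\bar X_jP_jb|^2$. If $\epsilon_0>0$ is small and then $\epsilon_1>0$ is small, $(\bar X_0,\bar X_1)$ satisfies (\ref{coupling}), and satisfies (\ref{lmi}) with $\gamma^{-2}$ replaced by $0$. So the inequalities are feasible for large $\gamma$, and sufficiency in (a) will follow from Part B.

\textbf{Part B: construction of the law.} Assume (\ref{incl})--(\ref{lmi}). Choose $L$ with $\im(B_rL-B)\subset\cV$. Since $\cB\subset\cE\subset\cV+\cB$, we can write $\cE=\cE_1\oplus\cB$ with $\cE_1\subset\cV$. By the definition of $\Omega$, we have $\cE\cap B_\omega\Omega^\perp=0$. So there is a projector $\Pi$ onto $\cE_1$ whose kernel contains $\cB+B_\omega\Omega^\perp$. It satisfies
\begin{equation}\label{Pi}
\Pi B_r=0,\qquad (I-\Pi)\cE\subset\cB,\qquad b\T\Pi B_\omega=b\T W_1\quad(b\in\cN_0).
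\end{equation}
For $j=0,1$ let
\begin{equation}\label{K01}
K_j=F_j-\kappa B_r^\dagger Q_jX_j^\dagger,\qquad A_j=A+B_rK_j .
\end{equation}
Then $A_1\cV\subset\cV$. By (\ref{lmi}), (\ref{Pi}) and Fact \ref{finsler}, for large $\kappa$ the matrices
\begin{align*}
R_0&=A_0X_0+X_0A_0\T+X_0^2+\gamma^{-2}B_\omega B_\omega\T,\\
R_1&=A_1X_1+X_1A_1\T+X_1^2+\gamma^{-2}\Pi B_\omega B_\omega\T\Pi\T
\end{align*}
are negative definite on $\R^n$ and on $\cV$, respectively. Also $\im R_1\subset\cV$. In particular $A_1$ is Hurwitz on $\cV$. Define
\begin{equation}\label{gains}
\begin{gathered}
X_2=X_0-X_1,\qquad K_2=(K_0X_0-K_1X_1)X_2^{-1},\qquad A_2=A+B_rK_2,\\
G=-\big(A_1X_1+X_1A_1\T+X_1X_0+\gamma^{-2}\Pi B_\omega B_\omega\T\big)X_2^{-1}.
\end{gathered}
\end{equation}
Then $A_1X_1+A_2X_2=A_0X_0$. Moreover $\im G\subset\cV$, so $\eta$ stays in $\cV$.

The closed loop is a differential inclusion with nonempty compact convex values. It is measurable in time, upper semicontinuous in the state, and of linear growth. It therefore has global solutions from every initial time and state \cite{Filippov}, so the law is causal.

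Let $\zeta$ solve $\dot\zeta=A_1\zeta+(B_rL-B)v+\Pi d$ with $\zeta(0)=0$. It is bounded, lies in $\cV$, and does not depend on $\omega$. With $e_1=\xi_1-\zeta$, equations (\ref{plant}), (\ref{law}) and (\ref{Pi}) give
\[
\dot e_1=A_1e_1+G\xi_2+\Pi B_\omega\omega,\qquad
\dot\xi_2=(A_2-G)\xi_2+(I-\Pi)B_\omega\omega+B_r\delta,
\]
where $\delta=\Gamma u-u_n+B_r^\dagger(I-\Pi)d$. Put
\[
U=e_1\T X_1^\dagger e_1+\xi_2\T X_2^{-1}\xi_2,\qquad b=X_2^{-1}\xi_2,\qquad c=X_1^\dagger e_1-b .
\]
The switching term contributes at most $-\rho\underline\Gamma|B_r\T b|$ to $b\T B_r\delta$, and the other terms at most $\rho\underline\Gamma|B_r\T b|$. So $b\T B_r\delta\le0$. Since $\xi-\zeta=X_1c+X_0b$, completing the square in $\omega$ yields
\begin{align}
\dot U+|\xi-\zeta|^2-\gamma^2|\omega|^2
&\le2(c+b)\T A_1X_1(c+b)+2b\T A_2X_2b+2c\T GX_2b\notag\\
&\quad+|X_1c+X_0b|^2+\gamma^{-2}|B_\omega\T(\Pi\T c+b)|^2\notag\\
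&=c\T R_1c+b\T R_0b .\label{diss}
\end{align}
The choice of $G$ cancels the terms that are bilinear in $c$ and $b$. The last expression is negative definite in $(e_1,\xi_2)\in\cV\times\R^n$.

With zero initial states and $\omega\equiv0$, (\ref{diss}) gives $U\equiv0$. Thus $\xi^\circ=\zeta$, which proves (R1). Integrating (\ref{diss}) proves (R2). For arbitrary initial states, (\ref{diss}) gives $\dot U\le-\epsilon U+\gamma^2|\omega|^2$ for some $\epsilon>0$. Since $z=C(e_1+\xi_2)$, the remaining claims in (c) follow. The strict inequalities (\ref{lmi}) persist when $\gamma$ is slightly decreased, so $\gamma^*<\gamma$.

\textbf{Part C: no causal law does better.} Let a causal law recover at a level $\gamma'\in(0,\gamma)$, and put $\alpha=\gamma'^{-2}$. Take $v=0$ and $\Gamma=I$. By (R2) with $\omega\equiv0$, the state $\xi^\circ$ is determined by $d$. We construct two quadratic storage functions, in the manner of \cite{Willems}.

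A \emph{path} is a continuous, piecewise continuously differentiable function $b$ with values in $\cN_0$. For a path let
\[
\ell_j=|P_j(\dot b+A\T b)|^2-\alpha|W_j\T b|^2 .
\]
Suppose $e$ takes values in $\cV_j$ and $\frac{d}{dt}\beta\T e=\beta\T(Ae+W_j\omega)$ for all $\beta\in\cN_0$. On an interval where $\omega=\alpha W_j\T b$, completing the square in $e$ gives
\begin{equation}\label{square}
\tfrac{d}{dt}(2b\T e)+|e|^2-\gamma'^2|\omega|^2\ge-\ell_j .
\end{equation}

\emph{Step 1: the first storage function.} For $\beta\in\cN_0$ let $q_0(\beta)$ be the infimum of $\int_0^\infty\ell_0$ over compactly supported paths with $b(0)=\beta$. We claim that for all $d,\omega,\tau$ and every solution, $e=\xi-\xi^\circ$ satisfies
\begin{equation}\label{key}
2\beta\T e(\tau)+\int_0^\tau\big(|e|^2-\gamma'^2|\omega|^2\big)\le q_0(\beta).
\end{equation}
Indeed, given such a path, replace $\omega(t)$ for $t>\tau$ by $\alpha W_0\T b(t-\tau)$. By causality we may keep $e$ unchanged up to $\tau$. By (\ref{square}),
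\[
\int_\tau^\infty\big(|e|^2-\gamma'^2|\omega|^2\big)\ge2\beta\T e(\tau)-\int_0^\infty\ell_0 .
\]
The integral over $[0,\infty)$ is nonpositive by (R2), and (\ref{key}) follows.

Taking $\tau=0$ shows that $q_0\ge0$. Thus $\int_0^\infty\ell_0$ is a nonnegative quadratic form on the space of compactly supported paths. The function $q_0$ is the square of the quotient seminorm, and so is a quadratic form. For $\beta,w\in\cN_0$ and $h>0$, concatenation with the path $b(t)=\beta-tw$ gives the case $j=0$ of
\begin{equation}\label{dp}
q_j(\beta)\le q_j(\beta-hw)+\int_0^h\ell_j .
\end{equation}

\emph{Step 2: linearization in the fault signal.} Fix $T>0$. Let $g$ range over an open ball around zero in $C([0,T];\Omega)$, so small that $|B_\omega g|\le d_M$. Extend $g$ by zero, and let $\xi_g$ be the disturbance-free state for $d=B_\omega g$. If $g+k$ is also in the ball, then $\xi_{g+k}$ is a solution for the data $d=B_\omega g$, $\omega=k$ as well. Hence $e=\xi_{g+k}-\xi_g$ satisfies $\|e\|_2\le\gamma'\|k\|_2$, inequality (\ref{key}) with $\omega=k$, and
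\begin{equation}\label{weak}
\beta\T e(t)=\int_0^t\beta\T(Ae+W_1k)\qquad(\beta\in\cN_0).
\end{equation}
Moreover $e(t)\in\cV$. To see this, set $g$ and $k$ to zero after time $t$, which does not change $e(t)$. After $t$ the new difference satisfies $\dot e\in Ae+\cB$. It lies in $\ker C$ by (R1) and is square integrable by (R2), so Fact \ref{geo} applies.

By Fact \ref{gateaux}, the map $g\mapsto\xi_g-\xi_0\in\mathcal L_2([0,T];\cV)$ has a G\^ateaux derivative $\Lambda$ at some point. Since $\|\Lambda k\|_2\le\gamma'\|k\|_2$, it extends to $\mathcal L_2([0,T];\Omega)$. If $k$ vanishes on $[0,\tau]$, so does $\Lambda k$, by causality for continuous $k$ and then by density.

Identity (\ref{weak}) passes to $e=\Lambda k$ and defines a continuous version of $\beta\T e$. Inequality (\ref{key}) also holds for $e=\Lambda k$, $\omega=k$ and $\tau\le T$. For this, apply it to $\epsilon k$ and $\epsilon\beta$, divide by $\epsilon^2$, let $\epsilon\to0$, and use density.

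\emph{Step 3: the second storage function.} For $\tau\le T$ and $\beta\in\cN_0$ let
\[
q(\tau,\beta)=\sup_k\Big\{2\beta\T(\Lambda k)(\tau)-\int_0^\tau\big(\gamma'^2|k|^2-|\Lambda k|^2\big)\Big\}.
\]
By (\ref{key}), $0\le q(\tau,\beta)\le q_0(\beta)$. The case $\beta=0$ shows that the integral is a nonnegative quadratic form in $k$. So $q(\tau,\beta)$ is the squared dual Hilbert norm of a functional that depends linearly on $\beta$, and hence is a quadratic form in $\beta$. It depends only on $P_1\beta$, and it is lower semicontinuous in $\tau$.

Let $b(t)=\beta-tw$, and replace $k(t)$ for $t>\tau$ by $\alpha W_1\T b(t-\tau)\in\Omega$. Then (\ref{square}) gives
\[
q(\tau,\beta)\le q(\tau+h,\beta-hw)+\int_0^h\ell_1\qquad(\tau+h\le T).
\]
The quadratic forms $T^{-1}\int_0^Tq(\tau,\cdot)\,d\tau$ lie between $0$ and $q_0$. Let $q_1$ be a limit point as $T\to\infty$. Averaging the last inequality over $\tau$ produces boundary errors of order $h/T$, so $q_1$ satisfies (\ref{dp}). Also $0\le q_1\le q_0$, and $q_1(\beta)$ depends only on $P_1\beta$.

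\emph{Step 4: the matrices.} Define symmetric $X_j$ with $\im X_j\subset\cV_j$ by its blocks in (\ref{split}). Choose the first diagonal block and the off-diagonal block so that
\[
\beta\T X_j\beta=q_j(\beta),\qquad Q_j(X_j\beta+A\T\beta)=0\qquad(\beta\in\cN_j),
\]
and let the second diagonal block be zero. The first identity then holds on all of $\cN_0=\cN_j\oplus(\cN_0\cap\cV_j^\perp)$. Dividing (\ref{dp}) by $h$ and letting $h\to0$ gives
\[
2w\T X_j\beta+\alpha|W_j\T\beta|^2\le|P_j(w-A\T\beta)|^2 .
\]
For $\beta\in\cN_j$, (\ref{split}) provides $w\in\cN_j$ with $P_jw=P_j(X_j\beta+A\T\beta)$. With this choice,
\[
2\beta\T AX_j\beta+|X_j\beta|^2+\alpha|W_j\T\beta|^2\le0 .
\]
Now replace $X_j$ by $\theta X_j+(1-\theta)\bar X_j$, where $\theta=\gamma'^2/\gamma^2<1$ and $\bar X_j$ is from Part A. By convexity (\ref{lmi}) holds. Also $X_1$ is positive definite on $\cN_1$, and $X_0-X_1$ is positive definite on $\cN_0$. Add a large multiple of $Q_1$ to $X_1$, and then a large multiple of $Q_0$ to $X_0$. This does not change $X_j\beta$ for $\beta\in\cN_0$, so (\ref{lmi}) is preserved. By Fact \ref{finsler} it gives (\ref{coupling}).
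\end{proof}

\noindent\textbf{Design algorithm.}
\begin{enumerate}
\item Compute $\cV$ and test (\ref{incl}). If the test fails, no causal law recovers.
\item Solve (\ref{coupling})--(\ref{lmi}) with $\gamma$ as close to its infimum as desired.
\item Choose $L$ and $\Pi$ as in Part B.
\item Compute the gains (\ref{K01})--(\ref{gains}) and apply (\ref{law}).
\end{enumerate}

Let $\gamma_0$ be the infimum of $\|(sI-A-B_rK)^{-1}B_\omega\|_\infty$ over all stabilizing $K$, with no recovery requirement. By the bounded real lemma \cite{GA} and Fact \ref{finsler}, $\gamma>\gamma_0$ exactly when (\ref{lmi}) with $j=0$ has a solution $X_0>0$.

\begin{corollary}[When exact recovery costs nothing]\label{free}
Let Assumption \ref{ass} hold.

(a) If (\ref{incl}) holds and $\cE\cap\im B_\omega\subset\cB$, then $\gamma^*=\gamma_0$.

(b) With exact diagnosis, (\ref{incl}) is still necessary and sufficient for recovery, and the infimal level is then $\gamma_0$. Every larger level is achieved by a linear time-invariant law of order $\dim\cV$.
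\end{corollary}
\begin{proof}
In (a), $W_1\T b=0$ on $\cN_1$, so a small multiple of $\bar X_1$ serves as $X_1$. For (b), Part A used only $d=0$ and $\Gamma=I$. Take $\cE=\cB$, so that $\Pi=0$. Part B then applies with $\rho=0$, since $\delta=0$. For the lower bound, use Step 1 with $d=0$ and Step 4 with $q_1=0$.
\end{proof}

The value in (b) agrees with two known principles: a two-degree-of-freedom design separates tracking from disturbance rejection \cite{YB}, and nonlinear feedback does not improve unconstrained $H_\infty$ performance \cite{KP}. The separation can fail when $d$ is unknown, as Section \ref{examples} shows. The second inequality in (\ref{lmi}) and the coupling (\ref{coupling}) measure this failure exactly.

\begin{corollary}[Any number of faulty followers]
Suppose that every $u_i^a$ is bounded and $x_i^a-x_0\to0$. Suppose also that each follower satisfies Assumption \ref{ass} and (\ref{incl}), and uses (\ref{law}) from some time on. Then, for all data, each $x_i-x_0$ is bounded and $y_i-Cx_0\to0$.
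\end{corollary}
\begin{proof}
Apply Theorem \ref{main}(c) to $x_i-x_0=(x_i-x_i^a)+(x_i^a-x_0)$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 3]{GMK} supply a stabilizing friend of $\cV^*$, so they force $\cV=\cV^*$. The matching equation there is then (\ref{incl}). Thus Corollary \ref{free}(b) applies whenever that theorem does, and $\gamma_0$ is at most its bound. It also applies when the stuck inputs lie outside $\cB$, and when $\cV\ne\cV^*$, provided (\ref{incl}) holds. For instance, a pure loss of effectiveness always satisfies (\ref{incl}), whereas the LMI of \cite{GMK} is infeasible if $\cV\ne\cV^*$.
\end{remark}

\subsection{The Existence of Solutions with Partial Measurements}
We now allow partial noisy measurements and a penalty on the control. We take $\Gamma$ to be constant and known, absorb it in $B_r$, and consider
\begin{equation}\label{general}
\begin{aligned}
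\dot\xi&=A\xi+B_ru+Ef+B_\omega\omega,& y_m&=M\xi+Jf+N\omega,\\
z&=C\xi,& p&=H\xi+Du .
\end{aligned}
\end{equation}
The signal $f$ collects everything that must be decoupled from $z$, such as $v$, unknown stuck values and additive sensor faults. Its known components are included in $y_m$ through $J$. The matrices in (\ref{general}) are arbitrary. A \emph{linear controller} has a finite-dimensional state $x_c$ and the form $(u,\dot x_c)=\mathcal K(y_m,x_c)$, with a constant matrix $\mathcal K$.

Let $\cS$ be the smallest subspace for which some $L_o$ satisfies
\begin{equation}\label{S}
(A+L_oM)\cS\subset\cS,\qquad\im(E+L_oJ)\subset\cS,\qquad A+L_oM\text{ is Hurwitz on }\R^n/\cS .
\end{equation}
This subspace exists, and $\cS^\perp$ contains every exponentially decaying trajectory of $\dot b=A\T b+M\T\nu$ with $E\T b+J\T\nu\equiv0$ \cite{TSH,SW}.

We use the two-block case of Scherer's elimination lemma \cite[Lemma 4]{Scherer}, in the following form.

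\begin{lemma}\label{elim}
Let $\Psi$ be a quadratic form on a finite-dimensional space. Let $r,s$ be linear maps from that space to Euclidean spaces, and let $\mathcal R,\mathcal T$ be subspaces of their respective target spaces. There is a matrix $\Delta$ with $\Delta\mathcal T\perp\mathcal R$ that makes $\Psi+2r\T\Delta s$ negative definite if and only if $\Psi$ is negative definite on each of
\[
\{r=0\},\qquad\{s=0\},\qquad\{r\in\mathcal R,\ s\in\mathcal T\}.
\]
\end{lemma}
\begin{proof}
For unconstrained $\Delta$, the projection lemma \cite{GA} says that the first two conditions are necessary and sufficient. The constrained matrices are $P_{\mathcal R^\perp}\Delta_1+\Delta_2P_{\mathcal T^\perp}$, with orthogonal projectors and free $\Delta_1,\Delta_2$. Eliminating $\Delta_1$ leaves conditions on $\{s=0\}$, where $\Delta_2$ has no effect, and on $\{r\in\mathcal R\}$. Eliminating $\Delta_2$ on the latter space gives the other two conditions.
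\end{proof}

\begin{theorem}\label{output}
Let $\gamma>0$. The following are equivalent.

(a) Some linear controller internally stabilizes (\ref{general}), makes the transfer matrix from $f$ to $z$ zero, and makes the $H_\infty$ norm from $\omega$ to $p$ less than $\gamma$.

(b) We have $\im E\subset\cV+\cB$, and there are $n\times n$ matrices with
\begin{equation}\label{gram}
\Sigma_j=\begin{bmatrix}X_j&Z_j\\Z_j\T&Y_j\end{bmatrix}\ge0\ \ (j=1,2),\quad Z_1+Z_2=I,\quad\im X_1=\cV,\quad\ker Y_2=\cS,
\end{equation}
such that, with $\phi=\gamma(|\omega|^2+|\mu|^2)$, three conditions hold:
\begin{enumerate}
\item[(i)] If $B_r\T b+D\T\mu=0$ and $(b,\omega,\mu)\ne0$, then
\[2(A\T b+H\T\mu)\T(X_1+X_2)b+2b\T B_\omega\omega<\phi .\]
\item[(ii)] If $Ma+N\omega=0$ and $(a,\omega,\mu)\ne0$, then
\[2a\T(Y_1+Y_2)(Aa+B_\omega\omega)+2\mu\T Ha<\phi .\]
\item[(iii)] If $B_r\T b+D\T\mu=0$ and $Ma+Jf+N\omega=0$, then
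\begin{multline*}
2(A\T b+H\T\mu)\T(X_1b+Z_2a)-2b\T(Aa+Ef)\\
+2(Z_1\T b+Y_2a)\T(Aa+Ef+B_\omega\omega)<\phi,
\end{multline*}
unless $a\in\cS$, $b\in\cV^\perp$, $\omega=0$ and $\mu=0$ all hold.
\end{enumerate}
In that case a controller of order at most $2n+\dim\cV-\dim\cS\le3n$ satisfies (a).
\end{theorem}

Conditions (i)--(iii) are affine in $(\Sigma_1,\Sigma_2,\gamma)$ and are imposed on fixed subspaces. The proof shows that, given the subspace inclusion and (\ref{gram}), the excepted vectors lie in the kernel of the quadratic form in (iii). So (iii) is a strict LMI on any fixed complement of them. Conditions (i) and (ii) are the standard ones of \cite{GA}. Exact decoupling amounts to splitting their usual coupling matrix into two semidefinite parts that satisfy (\ref{gram}) and (iii).

\begin{proof}
\textbf{Part A: a fixed inner product and a fixed subspace.} Let $\chi=(\xi,x_c)$ be the state of the loop. Write $\pi\chi=\xi$, $\pi_c\chi=x_c$, $\iota a=(a,0)$ and $\iota_cx_c=(0,x_c)$. Fix an inner product on this space, with adjoints denoted by $*$, and a subspace $\cW$ with
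\begin{equation}\label{W}
\pi\cW=\cV,\qquad\iota^{-1}\cW=\cS .
\end{equation}
Let $T_1,T_2$ be the orthogonal projectors onto $\cW,\cW^\perp$, and put
\begin{equation}\label{XYZ}
X_j=\pi T_j\pi^*,\qquad Y_j=\iota^*T_j\iota,\qquad Z_j=\pi T_j\iota .
\end{equation}
These matrices satisfy (\ref{gram}). With $f=0$, consider the quadratic form in $(\chi,\omega,\mu)$
\[
\Psi_{\mathcal K}=2\langle\chi,\dot\chi\rangle+2\mu\T p-\phi
=2\langle\chi,\iota(A\pi\chi+B_\omega\omega)\rangle+2\mu\T H\pi\chi-\phi+2r\T\mathcal Ks,
\]
where $r=(B_r\T\iota^*\chi+D\T\mu,\ \iota_c^*\chi)$ and $s=(M\pi\chi+N\omega,\ \pi_c\chi)$. By the bounded real lemma \cite{GA}, the loop is Hurwitz with norm less than $\gamma$ exactly when $\Psi_{\mathcal K}$ is negative definite for some inner product.

Call $\mathcal K$ \emph{decoupling} if $\dot\chi\in\cW$ for all $\chi\in\cW$ and all $f$, when $\omega=0$. Assume $\im E\subset\cV+\cB$. We claim that some decoupling $\mathcal K$ makes $\Psi_{\mathcal K}$ negative definite if and only if (\ref{XYZ}) satisfies (i)--(iii).

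The matrix $\mathcal K$ is decoupling exactly when
\begin{equation}\label{inv}
\hat r\T\mathcal K\hat s=-\langle\check\chi,\iota(A\pi\hat\chi+E\hat f)\rangle
\qquad\text{for all }\hat\chi\in\cW,\ \check\chi\in\cW^\perp,\ \hat f,
\end{equation}
where $\hat r=(B_r\T\iota^*\check\chi,\ \iota_c^*\check\chi)$ and $\hat s=(M\pi\hat\chi+J\hat f,\ \pi_c\hat\chi)$. Let $\mathcal R$ and $\mathcal T$ be the spaces of all such $\hat r$ and $\hat s$.

If $\hat r=0$, then $\check\chi=\pi^*b$ with $b\perp\cV+\cB$, so the right side of (\ref{inv}) vanishes. If $\hat s=0$, then $\hat\chi=\iota a$ with $a\in\cS$ and $Ma+J\hat f=0$. By (\ref{S}), $Aa+E\hat f\in\cS$, so the right side vanishes again. It is therefore a well-defined bilinear form on $\mathcal R\times\mathcal T$, and (\ref{inv}) has a solution $\mathcal K_0$. All solutions are $\mathcal K_0+\Delta$ with $\Delta\mathcal T\perp\mathcal R$. We apply Lemma \ref{elim} to $\Psi_{\mathcal K_0}$.

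The space $\{r=0\}$ is given by $\chi=\pi^*b$ with $B_r\T b+D\T\mu=0$, and it yields (i). The space $\{s=0\}$ is given by $\chi=\iota a$ with $Ma+N\omega=0$, and it yields (ii). Finally, $r\in\mathcal R$ and $s\in\mathcal T$ mean that there are $a$, $b$ and $f=-\hat f$ with
\[
\hat\chi=\chi-\iota a\in\cW,\quad\check\chi=\chi-\pi^*b\in\cW^\perp,\quad Ma+Jf+N\omega=0,\quad B_r\T b+D\T\mu=0 .
\]
The first two relations say that $\chi=T_1\pi^*b+T_2\iota a$. This vector vanishes exactly when $b\in\cV^\perp$ and $a\in\cS$. We have $\xi=\pi\chi=X_1b+Z_2a$, and we put $\lambda=\iota^*\chi=Z_1\T b+Y_2a$. By (\ref{inv}),
\[
\Psi_{\mathcal K_0}=2\lambda\T(A\xi+B_\omega\omega)+2\mu\T H\xi-\phi-2(\lambda-b)\T\big(A(\xi-a)-Ef\big).
\]
The terms $\lambda\T A\xi$ cancel. What remains is the left side of (iii) minus $\phi$, and the claim follows.

\textbf{Part B: sufficiency.} Given (b), factor $\Sigma_j=[\pi_j\T\ \ \iota_j]\T[\pi_j\T\ \ \iota_j]$, where the right factor has $n_j=\operatorname{rank}\Sigma_j$ rows. On $\R^{n_1}\oplus\R^{n_2}$, with the standard inner product, put
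\[
\pi=\begin{bmatrix}\pi_1&\pi_2\end{bmatrix},\qquad\iota=\begin{bmatrix}\iota_1\\\iota_2\end{bmatrix},\qquad\cW=\R^{n_1}\oplus0 .
\]
Since $\pi\iota=Z_1+Z_2=I$, this space equals $\im\iota\oplus\ker\pi$. Take $\ker\pi$ as the state space of the controller. Then (\ref{W}) and (\ref{XYZ}) hold. Part A supplies a stabilizing controller with norm less than $\gamma$, whose response to $f$ stays in $\cW\subset\ker C\pi$. Its order is
\[
n_1+n_2-n\le(n+\dim\cV)+(2n-\dim\cS)-n .
\]

\textbf{Part C: necessity.} Given a controller as in (a), let $\cW'$ be the subspace of loop states reachable from $f$. As in \cite{Schumacher}, we compare its projection and its intersection with the plant space. Free trajectories in $\cW'$ decay and have $z\equiv0$, so $\pi\cW'\subset\cV$ by Fact \ref{geo}. The input matrix of $f$ has its image in $\cW'$, and its plant component gives $\im E\subset\cV+\cB$.

The annihilator of $\cW'$ is invariant under the transposed loop matrix and lies in the kernel of the transposed input matrix of $f$. The plant components of its trajectories are decaying solutions of $\dot b=A\T b+M\T\nu$ with $E\T b+J\T\nu=0$. They lie in $\cS^\perp$, so $\iota\cS\subset\cW'$.

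To obtain the equalities (\ref{W}), enlarge the controller twice. First add a state $\zeta\in\cV$ with $\dot\zeta=(A+B_rF_1)\zeta$. Feed the old controller with $y_m-M\zeta$, and add $F_1\zeta$ to its output. Then $(\xi-\zeta,x_c)$ obeys the old loop equations. Next add a state $\vartheta\in\R^n/\cS$ that is not fed back, with
\[
\dot\vartheta=(A+L_oM)\vartheta+B_ru-L_oy_m\pmod{\cS}.
\]
The loop stays Hurwitz, and its transfer matrices are unchanged. By (\ref{S}), when $\omega=0$ the error $\xi-\vartheta$ modulo $\cS$ evolves autonomously. So the enlarged controller is decoupling for
\[
\cW=\{(\xi,x_c,\zeta,\vartheta):(\xi-\zeta,x_c)\in\cW',\ \vartheta=\xi\bmod\cS\},
\]
and this subspace satisfies (\ref{W}). Choose an inner product by the bounded real lemma. Part A now gives (b).
\end{proof}

\section{Examples}\label{examples}
\textbf{Scenario 1: outage with exact diagnosis.} For $k\ge1$ and $0<\varepsilon<1$ let
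\begin{equation}\label{ex}
A=\begin{bmatrix}-\varepsilon I_k&I_k\\0&0\end{bmatrix},\quad B=I_{2k},\quad
B_r=\begin{bmatrix}0\\I_k\end{bmatrix},\quad B_\omega=\begin{bmatrix}I_k\\0\end{bmatrix},\quad C=\begin{bmatrix}0&I_k\end{bmatrix}.
\end{equation}
The first $k$ actuators are lost. The space $\cV=\ker C$ has dimension $k$, and (\ref{incl}) holds.

\begin{proposition}\label{sharp}
For (\ref{ex}) with exact diagnosis, a linear law of order $k$ recovers at level $1$. No proper linear time-invariant law from $(\xi,v)$ to $u$ of order less than $k$ recovers at a level below $1/\varepsilon$. This includes every static law of the form used in \cite{GMK}.
\end{proposition}
\begin{proof}
Take $X_0=\left[\begin{smallmatrix}\varepsilon&-1\\-1&2/\varepsilon\end{smallmatrix}\right]\otimes I_k>0$. For $j=0$ and $\gamma=1$, the left side of (\ref{lmi}) equals $-\varepsilon^2|b|^2$. So $\gamma_0<1$, and Corollary \ref{free}(b) gives the first claim.

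Now let a law of order less than $k$ satisfy (R1). Write $\xi=(\xi_a,\xi_b)$, and take $v=(v_a,0)$ and $\omega=0$. Then $\xi_b\equiv0$, so $u\equiv0$. Evaluating at $t=0$ for constant $v_a$ shows that there is no feedthrough from $v_a$ to $u$. The matrix through which $v_a$ drives the controller state has fewer than $k$ rows, so its kernel contains a unit vector $a$.

For bounded scalar $w\in\mathcal L_2$, the signal $v_a=aw$ therefore acts on the loop only through the plant. The same trajectory arises from $v=0$ and $\omega=-aw$. Along it $\dot\xi_a=-\varepsilon\xi_a+\omega$, and this system has gain $1/\varepsilon$.
\end{proof}

\textbf{Scenario 2: unknown signals in the lost actuators.} Keep (\ref{ex}) and let $\cE=\im B$. Then $W_1=B_\omega$, and (\ref{lmi}) with $j=1$ reads $(X_1-\varepsilon I)^2<(\varepsilon^2-\gamma^{-2})I$ on $\cV$. Thus $\gamma^*\ge1/\varepsilon$, however small $d_M>0$ is. Not knowing the fault signal can therefore cost every causal law an arbitrarily large factor. In contrast, suppose the disturbance reaches $\xi_a$ through $k$ further measured, unactuated states with $\dot\xi_c=-\xi_c+\omega$. Then (\ref{incl}) still holds and $\im B\cap\im B_\omega=0$. Corollary \ref{free}(a) gives $\gamma^*=\gamma_0$, although the fault is both unknown and unmatched.

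\section{Conclusions}\label{conclusions}
For a linear agent with state feedback whose lost actuators are identified, we have characterized when exact output recovery is possible and found the best attenuation compatible with it over all causal laws. For measurement feedback with known effectiveness factors, we have done the same over linear time-invariant controllers.

The results have the following limits. Actuator saturation is not modelled, and approaching $\gamma^*$ may require high gains. Exactness under unknown faults in Theorem \ref{main} relies on ideal switching. The lower bound in Theorem \ref{main}(b) uses time-varying fault signals. If $d$ is unknown but known to be constant, our results place the optimal level between $\gamma_0$ and $\gamma^*$.

\end{document}
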